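# A Sharp Lyapunov Criterion for Stochastic Systems with Random Horizons and Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-step stochastic Lyapunov criterion of Qin, Cao and Anderson requires a function $V$ that never increases in conditional expectation and that decreases over a fixed number of steps. We relax both requirements at once. The horizon may be any almost surely finite stopping time, and the expected overshoot of $V$ before the horizon may be $\rho(V)$ times the expected decrease, where $\rho$ is nonincreasing. If $\rho$ is integrable at zero, convergence holds with the same probability bound as in the original criterion, and we determine the best possible bound on the probability of remaining in a sublevel set. For every nonincreasing $\rho$ that is not integrable, stability can fail even with horizons of one or two steps. With positive definite functions, the criterion is necessary as well as sufficient for uniform asymptotic stability in probability. As an application, we treat products of dependent random matrices with unit row sums.

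## I. Introduction

The classical Lyapunov method for stochastic discrete-time systems, due to Kushner [1], looks for a function $V$ whose conditional expectation decreases at each step. Building on deterministic ideas [2], [3], Qin, Cao and Anderson [4] showed that a strict decrease is needed only after $T$ steps, and that the state need not be Markovian. Their criterion keeps two restrictions. The horizon $T$ is the same at all times and on all sample paths, and $V$ may not increase in conditional expectation at any single step.

The closest subsequent work known to us is by Snow, Jain and Krishnamurthy [5], who take $T$ to be a random variable. That variable is common to all times and their proof conditions on its value, so each path is still cut into windows of equal length. Their global statement also omits the one-step condition. For constant $T$ this is possible because the $T$ subsequences $\{V(x_{r+iT})\}_i$ are supermartingales that together cover the time axis. This argument is lost when the horizon varies along the path.

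Varying horizons are well established in two neighboring settings. For Markov chains, state-dependent and random-time drift conditions give recurrence and ergodicity [6], [7]. For deterministic systems, a decrease over a state-dependent horizon, combined with a bound on the excursion inside each window, gives asymptotic stability; see, e.g., [8]. Convergence of stochastic sample paths poses a further difficulty: excursions that are rare in each window can still occur infinitely often.

The aim of this paper is to determine how much overshoot can be tolerated. We allow arbitrary finite stopping times as horizons, and bound the ratio of expected overshoot to expected decrease by a nonincreasing function $\rho(V)$. Our main result, Theorem 1, shows that all conclusions of [4, Th. 1] hold when $\rho$ is integrable at zero. The earlier theorem is the case of $\rho=0$ and a constant horizon. Theorem 1 also extends the Ville–Kushner maximal inequality to this setting.

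We then show that the criterion is sharp in three respects. First, the maximal inequality is best possible for each admissible $\rho$. Second, integrability cannot be weakened. For instance, when the one-step growth of $V$ is at most linear, a decrease of order $V^a$ within a bounded, state-dependent horizon guarantees stability for $1\le a<2$ but not for $a\ge2$. Third, every system that is uniformly asymptotically stable in probability satisfies the criterion with a rescaled norm as $V$ and an arbitrarily small positive constant as $\rho$. The criterion of [4] has no such converse. One-step converse theorems are known under independent, identically distributed (i.i.d.) noise and regularity assumptions on the dynamics [9]; ours needs neither.

Section II presents the criterion, and Section III proves sharpness and the converse. Section IV considers products of random matrices, and Section V concludes.

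*Notation*: We write $\mathbb N_0=\{0,1,\dots\}$ and $t^+=\max\{t,0\}$, and use $1/0=\infty$ and $e^{-\infty}=0$. The indicator of an event $A$ is $1_A$, and $\mathbf 1$ is the all-ones vector. A function is positive definite if it vanishes at the origin and is positive elsewhere. Relations between random variables hold almost surely (a.s.).

## II. Stochastic Lyapunov Functions with Random Horizons

We study the system
$$x_{k+1}=f(x_k,y_{k+1}),\qquad k\in\mathbb N_0, \tag{1}$$
where $x_0\in\mathbb R^n$ is deterministic, $\{y_k\}$ is an arbitrary $\mathbb R^d$-valued process, and $f$ is Borel measurable with $f(0,\cdot)=0$. Let $\mathcal F_k=\sigma(y_1,\dots,y_k)$, with $\mathcal F_0$ trivial.

**Definition 1.** The origin is *uniformly asymptotically stable in probability* if for all $\varepsilon,\eta>0$ there is $\delta>0$ such that, for every $x_0$ and $k$,
$$\Pr\Big[\sup_{j\ge k}\|x_j\|\le\varepsilon\ \text{ and }\ x_j\to0\ \Big|\ \mathcal F_k\Big]\ge1-\eta\quad\text{on }\{\|x_k\|\le\delta\}.$$

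Requiring this only for $k=0$ gives asymptotic stability in probability as used in [4]. For i.i.d. noise the two notions coincide by the Markov property.

Throughout, $V:\mathbb R^n\to[0,\infty)$ is continuous and radially unbounded, $\lambda>0$, and $\mathcal Q_\lambda=\{x:V(x)<\lambda\}$. The function $\varphi:\mathbb R^n\to\mathbb R$ is continuous and nonnegative on $\mathcal Q_\lambda$, and $\mathcal D=\{x\in\mathcal Q_\lambda:\varphi(x)=0\}$. We write $x_k\to\mathcal D$ if $\operatorname{dist}(x_k,\mathcal D)\to0$. The result to be improved is the following.

**Lemma 1** ([4, Th. 1]). *Suppose there is a deterministic integer $T\ge1$ such that, for all $k$,*

*a) $\mathbb E[V(x_{k+1})|\mathcal F_k]\le V(x_k)$ on $\{x_k\in\mathcal Q_\lambda\}$;*

*b) $\mathbb E[V(x_{k+T})|\mathcal F_k]\le V(x_k)-\varphi(x_k)$.*

*Then $\Pr[x_k\to\mathcal D]\ge1-V(x_0)/\lambda$ for $x_0\in\mathcal Q_\lambda$. If $V$ is positive definite and $\varphi$ is positive definite on $\mathcal Q_\lambda$, the origin is asymptotically stable in probability.*

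A simple stable system can violate each of these hypotheses, whichever $V$ is chosen.

*Example 1.* Let $x_{k+1}=a_{k+1}x_k$ be scalar, with gains arranged in cycles. Cycle $i$ consists of one gain $2$, then $N_i$ gains $1$, and finally one gain $\xi_i$, equal to $1/8$ or $3/8$ with equal probability. The $N_i$ are identically distributed and unbounded, and all $N_i,\xi_i$ are independent. The signal $y_k$ consists of $a_k$ and the value $N_i$ of the current cycle.

Let $V$ and $\varphi$ be positive definite. Condition a) at $k=0$ would give $V(2x)\le V(x)$ near the origin. Hence $V(x)\le V(2^{-j}x)\to0$ for small $x\neq0$, which is impossible. Condition b) fails for small $x_0\ne0$ at $k=1$ on the event $\{N_1\ge T\}$, where $x_{1+T}=x_1$. $\square$

Besides optional stopping and the Borel–Cantelli lemmas, we need two standard facts.

**Lemma 2** ([10, Ch. 4]). *A nonnegative supermartingale converges a.s. If $Z$ is bounded and $\sigma(\bigcup_k\mathcal F_k)$-measurable, then $\mathbb E[Z|\mathcal F_k]\to Z$ a.s.*

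Put $V_k=\min\{V(x_k),\lambda\}$. A *horizon* at time $k$ is an a.s. finite stopping time $\tau_k\ge k+1$. Its *decrease* and *overshoot* are
$$d_k=V_k-\mathbb E[V_{\tau_k}|\mathcal F_k],\qquad \beta_k=\operatorname*{ess\,sup}_{k\le\sigma\le\tau_k}\mathbb E[V_\sigma|\mathcal F_k]-V_k, \tag{2}$$
where $\sigma$ ranges over stopping times. On $\{x_k\in\mathcal Q_\lambda\}$, truncation at $\lambda$ can only raise $d_k$ and lower $\beta_k$. It therefore suffices to verify the next assumption without truncation.

**Assumption 1.** There is a nonincreasing function $\rho:(0,\lambda]\to[0,\infty)$, extended by $\rho(0)=0$, with the following property. For every solution and every $k$, there is a horizon $\tau_k$ such that, on $\{x_k\in\mathcal Q_\lambda\}$,

a) $\beta_k\le\rho(V_k)\,d_k$;

b) $d_k\ge\varphi(x_k)$.

No bound or moment condition is imposed on $\tau_k-k$. With $h=1+\rho$, define
$$H(v)=\int_0^vh(u)\,du,\qquad m(v)=\frac{\lambda}{h(v)},\qquad S(v)=\exp\Big(-\int_0^v\frac{du}{(m(u)-u)^+}\Big). \tag{3}$$

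We can now state the main result.

**Theorem 1.** *Suppose that Assumption 1 holds and*
$$\int_0^\lambda\rho(v)\,dv<\infty. \tag{4}$$
*Then:*

*i) for $x_0\in\mathcal Q_\lambda$, $\Pr[x_k\to\mathcal D]\ge1-V(x_0)/\lambda$;*

*ii) for $x_0\in\mathcal Q_\lambda$,*
$$\Pr[x_k\in\mathcal Q_\lambda\text{ for all }k,\text{ and }x_k\to\mathcal D]\ \ge\ S(V(x_0))\ \ge\ 1-\frac{H(V(x_0))}{\lambda};$$

*iii) if $V$ is positive definite and $\varphi$ is positive definite on $\mathcal Q_\lambda$, the origin is uniformly asymptotically stable in probability.*

The proof rests on two propositions. The first collects the properties of $S$.

**Proposition 1.** *Under (4), $1-H(v)/\lambda\le S(v)\le1-v/\lambda$ on $[0,\lambda]$. If $v>0$ and $S(v)>0$, then $m(v)>v$ and*
$$S(w)\ge S(v)\,\frac{m(v)-w}{m(v)-v}\qquad\text{for all }w\in[0,\lambda]. \tag{5}$$

*Proof.* The upper bound follows from $m\le\lambda$. For the lower bound we may assume $H(v)<\lambda$. Since $uh(u)\le H(u)$, the integrand defining $S$ is at most $h(u)/(\lambda-H(u))$, whose integral over $[0,v]$ is $-\log(1-H(v)/\lambda)$.

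The function $m$ is nondecreasing on $(0,\lambda]$. If $m(v)\le v$, the integral defining $S(v)$ is at least $\int_0^v du/(m(v)-u)^+=\infty$. So $S(v)>0$ forces $m(v)>v$.

Inequality (5) is trivial for $w\ge m(v)$. For $v\le w<m(v)$,
$$\int_v^w\frac{du}{(m(u)-u)^+}\le\int_v^w\frac{du}{m(v)-u}=\log\frac{m(v)-v}{m(v)-w}.$$
For $w<v$,
$$\int_w^v\frac{du}{(m(u)-u)^+}\ge\int_w^v\frac{du}{m(v)-u}=\log\frac{m(v)-w}{m(v)-v}.$$
Each estimate gives (5) in its range. ∎

The second proposition concerns general adapted sequences. The *chain from $k$* is the sequence of stopping times $s_0=k$, $s_{i+1}=\tau_{s_i}$.

**Proposition 2.** *Let $\{V_k\}$ take values in $[0,\lambda]$ and be adapted to any filtration $\{\mathcal F_k\}$. Let $\rho$ be as in Assumption 1 and satisfy (4). Suppose there are horizons with $d_k\ge0$ and $\beta_k\le\rho(V_k)d_k$ on $\{V_k<\lambda\}$. Then:*

*i) $V_k$ converges a.s. to a limit $V_\infty$, and $\mathbb E[V_\infty|\mathcal F_k]\le V_k-d_k$ for all $k$;*

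*ii) $d_k\to0$ a.s., and $\sum_id_{s_i}<\infty$ a.s. along every chain;*

*iii) $\Pr[\sup_{j\ge k}V_j<\lambda\,|\,\mathcal F_k]\ge S(V_k)$ for all $k$.*

*Proof.* On $\{V_k=\lambda\}$ we have $d_k\ge0$ and $\beta_k=0$, so both hypotheses hold everywhere. Fix $k$, take the chain from $k$, and put $Y_i=V_{s_i}$ and $\mathcal G_i=\mathcal F_{s_i}$. For every stopping time $\sigma$ with $s_i\le\sigma\le s_{i+1}$,
$$\mathbb E[Y_{i+1}|\mathcal G_i]=Y_i-d_{s_i},\qquad \mathbb E[V_\sigma-Y_{i+1}|\mathcal G_i]\le h(Y_i)\,d_{s_i}. \tag{6}$$
To see this on $\{s_i=j\}$, apply the hypotheses at time $j$ to the stopping time that equals $\sigma$ on this event and $j$ elsewhere. In particular, $\{Y_i\}$ is a bounded supermartingale, with limit $Y_\infty$.

*Step 1: the overshoots along a chain are summable.* Since $h$ is nonincreasing on $(0,\lambda]$, we have $H(w)\le H(v)+h(v)(w-v)$ for $v>0$. On $\{Y_i=0\}$, both $d_{s_i}$ and $Y_{i+1}$ vanish. Therefore
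$$\mathbb E[H(Y_{i+1})|\mathcal G_i]\le H(Y_i)-h(Y_i)d_{s_i},$$
and summation gives
$$\sum_{i\ge0}\mathbb E[h(Y_i)d_{s_i}]\le H(\lambda)<\infty. \tag{7}$$
As $h\ge1$, this proves the second claim of ii).

*Step 2: every chain converges to $L:=\limsup_jV_j$.* Fix $\varepsilon>0$. Let $\sigma_i$ be the first $j\in[s_i,s_{i+1})$ with
$$V_j\ge\mathbb E[Y_{i+1}|\mathcal F_j]+\varepsilon,$$
and let $\sigma_i=s_{i+1}$ if there is none. This is a stopping time, and $\{\sigma_i=j<s_{i+1}\}\in\mathcal F_j$. Hence
$$\mathbb E[V_{\sigma_i}-Y_{i+1}]=\sum_j\mathbb E\Big[1_{\{\sigma_i=j<s_{i+1}\}}\big(V_j-\mathbb E[Y_{i+1}|\mathcal F_j]\big)\Big]\ge\varepsilon\Pr[\sigma_i<s_{i+1}].$$
By (6), (7) and Borel–Cantelli, $\sigma_i=s_{i+1}$ for all large $i$. Thus, for each $N$, almost surely
$$V_j\le\varepsilon+\mathbb E\Big[\sup_{i\ge N}Y_i\,\Big|\,\mathcal F_j\Big]\quad\text{for all large }j.$$
Lemma 2 gives $L\le\varepsilon+\sup_{i\ge N}Y_i$. Letting $N\to\infty$ and $\varepsilon\to0$ yields $L\le Y_\infty$. Since $\{Y_i\}$ is a subsequence of $\{V_j\}$, we obtain $Y_\infty=L$.

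*Step 3: the whole sequence converges.* The variable $L$ does not depend on the starting time of the chain. So, for every $k$,
$$\mathbb E[L|\mathcal F_k]=\mathbb E[Y_\infty|\mathcal G_0]\le\mathbb E[Y_1|\mathcal G_0]=V_k-d_k.$$
By Lemma 2,
$$L\le\liminf_k(V_k-d_k)\le\liminf_kV_k\le\limsup_kV_k=L.$$
Hence $V_k\to L$ and $d_k\to0$. This completes i) and ii).

*Step 4: the maximal inequality.* Let $B_i$ be the event that $V_j=\lambda$ for some $j\in[s_i,s_{i+1}]$. We claim that
$$\mathbb E[1_{B_i^c}S(Y_{i+1})|\mathcal G_i]\ge S(Y_i). \tag{8}$$
Write $v=Y_i$. Apply (6) with $\sigma$ equal to the first such $j$ on $B_i$, and to $s_{i+1}$ otherwise. This gives
$$\mathbb E[1_{B_i}(\lambda-Y_{i+1})|\mathcal G_i]\le h(v)d_{s_i}. \tag{9}$$
If $v=0$, then $Y_{i+1}=0$ and $B_i$ has conditional probability zero by (9), so (8) holds. If $S(v)=0$, then (8) is trivial.

In the remaining case, use $h(v)(m(v)-Y_{i+1})=\lambda-h(v)Y_{i+1}\le\lambda-Y_{i+1}$. With (9), this gives $\mathbb E[1_{B_i}(m(v)-Y_{i+1})|\mathcal G_i]\le d_{s_i}$. Since $\mathbb E[m(v)-Y_{i+1}|\mathcal G_i]=m(v)-v+d_{s_i}$, subtraction yields
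$$\mathbb E[1_{B_i^c}(m(v)-Y_{i+1})|\mathcal G_i]\ge m(v)-v.$$
Now (8) follows from (5).

By (8), $M_i=S(Y_i)\prod_{l<i}1_{B_l^c}$ is a submartingale with values in $[0,1]$ and $M_0=S(V_k)$. On $\{\sup_{j\ge k}V_j=\lambda\}$, either some $B_l$ occurs or $Y_i\to\lambda$. In both cases $M_i\to0$, because $S(v)\le1-v/\lambda$. The reverse Fatou lemma gives
$$S(V_k)\le\mathbb E[\limsup_iM_i|\mathcal F_k]\le\Pr\Big[\sup_{j\ge k}V_j<\lambda\,\Big|\,\mathcal F_k\Big].\qquad∎$$

*Proof of Theorem 1.* Proposition 2 applies to $V_k=\min\{V(x_k),\lambda\}$. On $\{V_\infty<\lambda\}$, the path eventually lies in the compact set $\{V\le(V_\infty+\lambda)/2\}\subset\mathcal Q_\lambda$, and there $0\le\varphi(x_k)\le d_k\to0$. All its limit points therefore belong to $\mathcal D$, so
$$x_k\to\mathcal D\quad\text{a.s. on }\{V_\infty<\lambda\}. \tag{10}$$
Since $\mathbb EV_\infty\le V(x_0)$, Markov's inequality proves i). Statement ii) follows from (10), Proposition 2 iii) and Proposition 1.

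For iii), note that $\mathcal D=\{0\}$. Given $\varepsilon>0$, let $\lambda'=\min\{\lambda,\inf_{\|x\|\ge\varepsilon}V(x)\}>0$. Assumption 1 holds at level $\lambda'$ with the same horizons, because on $\{x_k\in\mathcal Q_{\lambda'}\}$ further truncation can only raise $d_k$ and lower $\beta_k$. Apply Propositions 1 and 2 and (10) at this level. On $\{x_k\in\mathcal Q_{\lambda'}\}$, the conditional probability in Definition 1 is then at least $1-H(V(x_k))/\lambda'$. This bound tends to $1$ as $x_k\to0$, uniformly in $k$ and $x_0$. ∎

In the global version, the overshoot needs to be controlled only on a coarser time grid.

**Corollary 1.** *Fix an integer $\ell\ge1$, and restrict $\tau_k-k$ and $\sigma-k$ in (2) to multiples of $\ell$. Suppose that Assumption 1 and (4) hold in this sense for every $\lambda$, with the same $V$ and $\varphi$. Then $x_k\to\{x:\varphi(x)=0\}$ a.s. for every $x_0$.*

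*Proof.* For $0\le r<\ell$, apply Proposition 2 to $\{V_{r+j\ell},\mathcal F_{r+j\ell}\}_j$. As in (10), $\{x_{r+j\ell}\}_j$ converges to $\{\varphi=0\}$ with probability at least $1-\mathbb E\min\{V(x_r)/\lambda,1\}$. This tends to $1$ as $\lambda\to\infty$, and the $\ell$ subsequences cover all times. ∎

For $\tau_k=k+\ell$ the overshoot condition is automatic, which recovers [5, Th. 2] for constant $T$. The next theorem estimates the rate of convergence.

**Theorem 2.** *Suppose that Assumption 1 holds with $\varphi=\alpha V$ and $h(v)\le Cv^{-\theta}$ on $(0,\lambda]$, where $0<\alpha<1$ and $0\le\theta<1$. Let $\{s_i\}$ be the chain from $0$, and let $\bar T=\limsup_is_i/i\in[1,\infty]$. Then, with probability at least $1-V(x_0)/\lambda$,*
$$\limsup_{k\to\infty}V(x_k)^{1/k}\le(1-\alpha)^{(1-\theta)/\bar T}.$$

*Proof.* Condition (4) holds because $\theta<1$. For $i\ge N$, let $A_{N,i}=\{Y_N,\dots,Y_i<\lambda\}$. Induction using b) gives $\mathbb E[Y_i1_{A_{N,i}}]\le\lambda(1-\alpha)^{i-N}$.

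Let $Z_i=\max_{s_i\le j\le s_{i+1}}V_j$. Stop at the first time in this window at which $V_j\ge t$. By (6) and $d_{s_i}\le Y_i$,
$$t\Pr[Z_i\ge t|\mathcal G_i]\le Y_i+\rho(Y_i)d_{s_i}\le CY_i^{1-\theta}.$$
With $t_i=i^2(1-\alpha)^{(1-\theta)i}$, Jensen's inequality gives $\Pr[A_{N,i}\cap\{Z_i\ge t_i\}]=O(i^{-2})$ for each fixed $N$.

On $\{V_\infty<\lambda\}$ there is an $N$ for which all $A_{N,i}$ occur. By Borel–Cantelli, $Z_i<t_i$ for all large $i$, a.s. on this event. If $i=i(k)$ is defined by $s_i\le k<s_{i+1}$, then $i\le k$ and $\liminf_k i/k\ge1/\bar T$. The claim follows. ∎

*Example 1 Cont.* Take $V(x)=|x|$, and let $\tau_k$ be the end of the cycle containing step $k+1$. Then $\mathbb E[V(x_{\tau_k})|\mathcal F_k]\le V(x_k)/2$, and $V(x_j)\le2V(x_k)$ for $k\le j\le\tau_k$. Assumption 1 thus holds for every $\lambda$ with $\varphi=V/2$ and $\rho=2$. The origin is uniformly asymptotically stable in probability, and every solution converges to it a.s. If $\mathbb EN_1<\infty$, Theorem 2 and the law of large numbers give $\limsup_k|x_k|^{1/k}\le2^{-1/(2+\mathbb EN_1)}$ a.s. $\square$

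**Remark 1.** Under condition a) of Lemma 1, $\{V_k\}$ is a bounded supermartingale, so $\beta_k=0$ for every horizon. Theorem 1 with $\rho=0$ therefore contains Lemma 1, and $S(v)=1-v/\lambda$ is the classical bound. In general, optional stopping gives the one-step estimate
$$\beta_k\le\mathbb E\Big[\sum_{j=k}^{\tau_k-1}\big(\mathbb E[V_{j+1}|\mathcal F_j]-V_j\big)^+\Big|\,\mathcal F_k\Big].$$

**Remark 2.** Several devices in the proof have precedents. Sampling along a chain of stopping times is the method of [6], [7]. Passing from $V$ to $H(V)$ is a change of supply function in the spirit of [11]. Testing a.s. convergence through stopped expectations comes from the theory of asymptotic martingales [12]. The formula for $S$ resembles the one in the Azéma–Yor embedding [13]. Koolen, Pérez-Ortiz and Lardy [14] obtained a related product bound for true supermartingales with time-varying barriers. Their extremal process makes repeated attempts to reach the barrier, as does the one in Theorem 3 below.

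## III. Sharpness and Necessity of the Criterion

### A. The Probability Bound

We first show that $S$ cannot be replaced by a larger function, even for Markov systems with short horizons.

**Theorem 3.** *Let $\rho$ be nonincreasing and satisfy (4), and let $v\in(0,\lambda)$ and $\varepsilon>0$. There is a scalar system with i.i.d. noise that satisfies Assumption 1 with this $\rho$, with $V(x)=|x|$, a positive definite $\varphi$ and $\tau_k\le k+2$, and for which $x_0=v$ gives*
$$\Pr[x_k\in\mathcal Q_\lambda\text{ for all }k]\le S(v)+\varepsilon.$$

*Proof.* Fix $\theta\in(0,1)$. For $u\in(0,\lambda)$, put $q(u)=(1-\theta)u/(m(u)-\theta u)$ if $m(u)>u$, and $q(u)=1$ otherwise. From a state with $|x|=u\in(0,\lambda)$, the system moves to $\lambda$ with probability $q(u)$ and to $\theta u$ otherwise. From all other states it moves to $0$. Let $\tau_k=k+2$ if $x_{k+1}=\lambda$, and $\tau_k=k+1$ otherwise.

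When $|x_k|=u\in(0,\lambda)$ and $q=q(u)$, we have
$$d_k=u-(1-q)\theta u\ge(1-\theta)u.$$
Since $V_\sigma\le V_{k+1}$ on $\{k<\sigma\le\tau_k\}$, we also have
$$\beta_k\le(q\lambda+(1-q)\theta u-u)^+=(q\lambda-d_k)^+.$$
The definition of $q$ ensures $q(m(u)-\theta u)\le(1-\theta)u$, that is, $q\lambda\le h(u)d_k$. Hence Assumption 1 holds with $\varphi(x)=(1-\theta)|x|$.

In both cases of the definition of $q$,
$$1-q(u)=\exp\Big(-\int_{\theta u}^u\frac{dt}{(m(u)-t)^+}\Big).$$
The probability of never leaving $\mathcal Q_\lambda$ is therefore
$$\prod_{i\ge0}\big(1-q(\theta^iv)\big)=\exp\Big(-\int_0^v\frac{dt}{(m_\theta(t)-t)^+}\Big),$$
where $m_\theta(t)=m(\theta^iv)$ for $\theta^{i+1}v<t\le\theta^iv$. As $\theta\uparrow1$, $m_\theta\to m$ at every continuity point of $m$, hence almost everywhere. By Fatou's lemma, the upper limit of this probability is at most $S(v)$. ∎

### B. The Integral Condition

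Next we prescribe the decrease and the overshoot separately, without assuming monotonicity. Let $g:[0,\lambda]\to[0,\infty)$ be continuous, with $0<g(v)\le v/4$ for $v>0$. Let $b:[0,\lambda]\to[0,\infty)$ be bounded and Borel measurable, with $b(0)=0$. Consider systems that have a positive definite $V$ and horizons satisfying
$$d_k\ge g(V_k),\qquad\beta_k\le b(V_k)\qquad\text{on }\{x_k\in\mathcal Q_\lambda\}. \tag{11}$$

**Theorem 4.** *The origin is uniformly asymptotically stable in probability for every such system if and only if*
$$\int_0^\lambda\ \sup_{v\le u\le\lambda}\frac{b(u)}{g(u)}\,dv<\infty. \tag{12}$$
*If (12) fails, there is a scalar system with i.i.d. noise that satisfies (11) with $V(x)=|x|$ and $\tau_k=k+T(x_k)$, $T(x)\in\{1,2\}$, and for which every solution with $0<|x_0|<\lambda$ lies outside $\mathcal Q_\lambda$ infinitely often a.s.*

*Proof.* If (12) holds, apply Theorem 1 with $\rho$ equal to the integrand and $\varphi=g(\min\{V,\lambda\})$. Now suppose that (12) fails.

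*Choice of levels.* For $j\ge0$, let $R_j<\infty$ be the supremum of $b/g$ on $I_j=[\lambda2^{-j-1},\lambda2^{-j}]$. On $I_j$ the integrand in (12) is at most $R_0+\dots+R_j$. The integral is thus at most $\lambda\sum_j2^{-j}R_j$, so this series diverges. Choose $u_j\in I_j$ with $b(u_j)/g(u_j)\ge R_j/2$. Keeping either the even or the odd indices $j\ge1$, we obtain levels $\lambda>v_1>v_2>\cdots>0$ with
$$v_{i+1}\le v_i/2,\qquad\sum_i\frac{v_i\,b(v_i)}{g(v_i)}=\infty. \tag{13}$$

*The system.* For $r\in(0,\lambda)$, let $r^-$ be the largest level not exceeding $r/2$. Put
$$p(r)=2g(r)/r\le1/2,\qquad q(r)=b(r)/B,\qquad B=\max\{\lambda,\sup b\}.$$
Let $y_k=(y_k^1,y_k^2)$ be i.i.d. and uniform on the unit square. Let $r_k\in[0,\lambda)$ be the remainder of $|x_k|$ modulo $\lambda$. If $r_k=0$, set $x_{k+1}=0$. Otherwise, set $w=r_k^-$ if $y^1_{k+1}\le p(r_k)$ and $w=r_k$ if not, and define
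$$x_{k+1}=\begin{cases}w,&x_k<0,\\ -w-\lambda1_{\{y^2_{k+1}\le q(r_k)\}},&x_k>0.\end{cases}$$
Then the signs alternate, $r_{k+1}=w\le r_k$, and $\mathbb E[r_{k+1}|\mathcal F_k]\le r_k-g(r_k)$.

Take $T(x)=2$ for $x>0$ and $T(x)=1$ otherwise. If $0<|x_k|<\lambda$, then $V_k=r_k$ and $V_{\tau_k}=r_{\tau_k}\le r_{k+1}$, so $d_k\ge g(V_k)$. Moreover, $V_\sigma\le r_k+\lambda1_{\{y^2_{k+1}\le q(r_k)\}}$ for $k\le\sigma\le\tau_k$, so $\beta_k\le\lambda q(r_k)\le b(V_k)$. This verifies (11).

*Infinitely many exits.* Let $0<|x_0|<\lambda$. The signs of $x_k$ are deterministic, and $\{r_k\}$ depends only on $\{y_k^1\}$. Given $\{y^1_k\}$, the events $\{|x_{k+1}|\ge\lambda\}$ are independent, and their probabilities sum to
$$\Lambda=\sum_kq(r_k)1_{\{x_k>0\}}.$$
By the second Borel–Cantelli lemma, it suffices to prove $\Lambda=\infty$ a.s.

The sequence $\{r_k\}$ visits every level $v_i$ with $i\ge i_0$, where $v_{i_0}=r_0^-$. The numbers $N_i$ of steps spent at these levels are independent and geometric with parameters $p_i=p(v_i)$. Let $n_i=\lceil1/(4p_i)\rceil$. Since $p_i\le1/2$, we have $2n_i-1\le1/p_i$, and so
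$$\Pr[N_i\ge2n_i]=(1-p_i)^{2n_i-1}\ge(1-p_i)^{1/p_i}\ge1/4.$$
On this event the state is positive during at least $n_i$ of those steps, so level $v_i$ contributes at least $c_i=q(v_i)/(4p_i)$ to $\Lambda$. By (13), $\sum_ic_i=\infty$. Therefore
$$\mathbb Ee^{-\Lambda}\le\prod_{i\ge i_0}\Big(1-\tfrac14(1-e^{-c_i})\Big)=0.$$
Thus $\Lambda=\infty$ a.s. Since $x_0$ can be arbitrarily small, the origin is not stable in probability. ∎

**Corollary 2.** *For every nonincreasing $\rho:(0,\lambda]\to[0,\infty)$ that violates (4), some system satisfies Assumption 1 with this $\rho$, positive definite $V$ and $\varphi$, and $\tau_k\le k+2$, although $\Pr[x_k\to0]=0$ for all $x_0\in\mathcal Q_\lambda\setminus\{0\}$.*

*Proof.* Take $g(v)=v/4$ and $b(v)=\min\{\lambda,\rho(v)v/4\}$, so that (11) implies Assumption 1. The ratio $b/g=\min\{4\lambda/v,\rho(v)\}$ is nonincreasing. By Cauchy condensation, $\sum_j2^{-j}\rho(\lambda2^{-j})=\infty$. Hence $\sum_j\min\{4,2^{-j}\rho(\lambda2^{-j})\}=\infty$, and condensation shows that (12) fails. Apply Theorem 4. ∎

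A useful special case involves only conditional expectations at fixed times.

**Corollary 3.** *Let $V$ be positive definite, $C\ge1$, $c>0$, and let $T\ge1$ be an integer. Suppose that, for every solution and every $k$, on $\{x_k\in\mathcal Q_\lambda\}$,*
$$\mathbb E[V(x_{k+1})|\mathcal F_k]\le CV(x_k),\qquad\min_{1\le j\le T}\mathbb E[V(x_{k+j})|\mathcal F_k]\le V(x_k)-cV(x_k)^a.$$
*If $1\le a<2$, the origin is uniformly asymptotically stable in probability.*

*Proof.* Let $\tau_k-k$ be the smallest minimizing $j$. Since $\{C^{-j}V_j\}$ is a supermartingale, $\beta_k\le C^TV_k$. Theorem 1 applies with $\varphi=cV^a$ and $\rho(v)=C^Tv^{1-a}/c$. ∎

The restriction $a<2$ is needed even when $f$ is continuously differentiable.

*Example 2.* Let $y_k$ be i.i.d. with $\Pr[y_k\ge t]=1/t$ for $t\ge1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Consider $x=(w,z)$ and
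$$w_{k+1}=-\frac{w_k}{1+|w_k|},\qquad z_{k+1}=\chi(w_ky_{k+1}),\qquad V(x)=|w|+|z|.$$
Since $\mathbb E[z_{k+1}|\mathcal F_k]\le2w_k^+$, the growth bound holds with $C=3$. If $w_k\le0$ then $z_{k+1}=0$, and if $w_k>0$ then $z_{k+2}=0$. For the corresponding $j\in\{1,2\}$ and $x_k\in\mathcal Q_1$,
$$V(x_{k+j})\le\frac{V(x_k)}{1+V(x_k)}\le V(x_k)-\tfrac12V(x_k)^2.$$
The inequalities of Corollary 3 therefore hold for every $a\ge2$. However, $w_0>0$ gives $w_{2i}=1/(2i+1/w_0)$, so the independent events $\{w_{2i}y_{2i+1}\ge1\}$ have divergent total probability. Thus $z_k=1$ infinitely often a.s. $\square$

### C. A Converse Theorem

Example 1 shows that a stable system may admit no positive definite $V$ satisfying the one-step condition of Lemma 1. An arbitrarily small allowance for overshoot removes this obstruction.

**Theorem 5.** *For system (1), the following are equivalent.*

*i) The origin is uniformly asymptotically stable in probability.*

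*ii) Assumption 1 and (4) hold for some $\lambda$, some positive definite $V$, and some $\varphi$ that is positive definite on $\mathcal Q_\lambda$.*

*iii) For every $c>0$ there is a continuous, strictly increasing, unbounded $\gamma$ with $\gamma(0)=0$ such that Assumption 1 holds with $V(x)=\gamma(\|x\|)$, $\lambda=1$, $\varphi=V/2$, $\rho=c$ on $(0,1]$, and $\mathcal F_k$-measurable horizons $\tau_k$.*

*Proof.* Clearly iii) implies ii), and ii) implies i) by Theorem 1. Assume i), and choose $\theta\in(0,1)$ and $\eta\in(0,1/2)$ with $\theta^{-2}-1+\eta\le c/2$.

Set $r_0=1$. Recursively, choose $r_{i+1}\in(0,r_i/2]$ to be a valid $\delta$ in Definition 1 for radius $r_i$ and failure probability $\eta\theta^{i+1}$. Let $\gamma(0)=0$ and $\gamma(r_i)=\theta^{i-1}$, interpolate linearly, and continue with slope one beyond $r_0$. Then $\mathcal Q_1=\{\|x\|<r_1\}$.

Work on the event $\{r_{i+2}\le\|x_k\|<r_{i+1}\}$, $i\ge0$, where $V_k\ge\theta^{i+1}$. Outside an event of conditional probability at most $\eta V_k$, we have $V_j\to0$ and
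$$\sup_{j\ge k}V_j\le\theta^{i-1}\le\theta^{-2}V_k.$$
Since $V_j\le1$ always, every finite stopping time $\sigma\ge k$ satisfies
$$\mathbb E[V_\sigma|\mathcal F_k]-V_k\le(\theta^{-2}-1+\eta)V_k\le cV_k/2.$$
The reverse Fatou lemma also gives $\limsup_j\mathbb E[V_j|\mathcal F_k]\le\eta V_k<V_k/2$. Hence
$$\tau_k=\min\{j>k:\mathbb E[V_j|\mathcal F_k]\le V_k/2\}$$
is finite and $\mathcal F_k$-measurable. It satisfies $d_k\ge V_k/2$ and $\beta_k\le cd_k$.

If $x_k=0$ or $x_k\notin\mathcal Q_1$, take $\tau_k=k+1$. In the first case $d_k=\beta_k=0$, and in the second nothing is required. ∎

## IV. Products of Random Matrices with Unit Row Sums

The first application in [4] concerns products of random stochastic matrices. Allowing overshoot lets us include negative entries, which arise in over-relaxed averaging and can temporarily increase disagreement.

Let $\{W(k)\}$ be adapted real $n\times n$ matrices, $n\ge2$, with $W(k)\mathbf 1=\mathbf 1$. Write $W(j,k)=W(j)\cdots W(k+1)$ and $W(k,k)=I$. The coefficient of ergodicity [15] is
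$$\delta(A)=\tfrac12\max_{i,j}\sum_l|a_{il}-a_{jl}|.$$
For matrices with unit row sums, it is the operator seminorm induced by $\max_ix^i-\min_ix^i$. It is therefore submultiplicative, and it vanishes exactly when all rows agree.

**Assumption 2.** There are a constant $K\ge0$, horizons $\tau_k$, and $\mathcal F_k$-measurable $p_k\in[0,1]$ such that

a) $\mathbb E[\delta(W(\sigma,k))|\mathcal F_k]\le1+Kp_k$ for all stopping times $k\le\sigma\le\tau_k$;

b) $\mathbb E[\delta(W(\tau_k,k))|\mathcal F_k]\le1-p_k$.

For stochastic matrices, a) always holds with $K=0$.

**Theorem 6.** *Under Assumption 2, $\delta(W(k,0))$ converges a.s. to a finite limit. With $\{s_i\}$ the chain from $0$, this limit is zero a.s. on the event*
$$\Big\{\sum_ip_{s_i}=\infty\Big\}\cup\Big\{\limsup_kp_k>0\Big\}. \tag{14}$$
*If the matrices are stochastic, $W(k,0)$ converges a.s. on this event to a matrix with identical rows.*

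*Proof.* Let $X_k=\delta(W(k,0))$ and $V_k=\min\{X_k,\lambda\}$, where $\lambda>1$. On $\{X_k<\lambda\}$, submultiplicativity gives $d_k\ge p_kX_k$ and $\beta_k\le Kp_kX_k\le Kd_k$. Apply Proposition 2 with $\rho=K$. With probability at least $1-1/\lambda$, the sequence $X_k$ has a finite limit, $p_kX_k\to0$, and $\sum_ip_{s_i}X_{s_i}<\infty$. Letting $\lambda\to\infty$ shows that these statements hold a.s. They exclude a positive limit on (14).

For stochastic matrices, the largest entry of each column of $W(k,0)$ is nonincreasing in $k$, and the smallest is nondecreasing. Their difference is at most $X_k$, which proves the last claim. ∎

**Remark 3.** Suppose that the matrices are stochastic and their positive entries are at least $\alpha$. A product is called scrambling if no two of its rows are orthogonal. One may then take $\tau_k=k+T$ and $p_k=\alpha^T\Pr[W(k+T,k)\text{ is scrambling}\,|\,\mathcal F_k]$. This gives [4, Th. 3] with conditional probabilities. For dependent sequences, the unconditional probabilities written there are not sufficient. If one fair coin decides whether all $W(k)$ equal $I$ or all equal $\mathbf 1\mathbf 1^\top/n$, each window is scrambling with probability $1/2$, yet the product has a rank-one limit only with probability $1/2$.

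## V. Concluding Remarks

The fixed horizon and the one-step monotonicity in the finite-step stochastic Lyapunov criterion can be replaced by an integrable, nonincreasing bound on the ratio of overshoot to decrease. Among nonincreasing bounds, integrability is the exact condition, and the resulting maximal inequality is optimal. With positive definite functions, the criterion characterizes uniform asymptotic stability in probability. The converse uses the stability moduli of the system, so computing $V$ and the horizons for a given model remains a separate problem.

## References

[1] H. J. Kushner, *Introduction to Stochastic Control*. Holt, Rinehart and Winston, 1971.

[2] D. Aeyels and J. Peuteman, "A new asymptotic stability criterion for nonlinear time-variant differential equations," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[3] R. Geiselhart, R. H. Gielen, M. Lazar, and F. R. Wirth, "An alternative converse Lyapunov theorem for discrete-time systems," *Syst. Control Lett.*, vol. 70, 2014.

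[4] Y. Qin, M. Cao, and B. D. O. Anderson, "Lyapunov criterion for stochastic systems and its applications in distributed computation," *IEEE Trans. Autom. Control*, vol. 65, pp. 546–560, 2020. Statements are cited from arXiv:1902.04332 (February 2019).

[5] L. Snow, S. Jain, and V. Krishnamurthy, "Lyapunov based stochastic stability of human-machine interaction: A quantum decision system approach," arXiv:2204.00059, 2022.

[6] S. P. Meyn and R. L. Tweedie, "State-dependent criteria for convergence of Markov chains," *Ann. Appl. Probab.*, vol. 4, 1994.

[7] S. Yüksel and S. P. Meyn, "Random-time, state-dependent stochastic drift for Markov chains and application to stochastic stabilization over erasure channels," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[8] I. Karafyllis, "Can we prove stability by using a positive definite function with non sign-definite derivative?" *IMA J. Math. Control Inf.*, vol. 29, 2012.

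[9] A. R. Teel, J. P. Hespanha, and A. Subbaraman, "A converse Lyapunov theorem and robustness for asymptotic stability in probability," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[10] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

[11] E. D. Sontag and A. R. Teel, "Changing supply functions in input/state stable systems," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[12] D. G. Austin, G. A. Edgar, and A. Ionescu Tulcea, "Pointwise convergence in terms of expectations," *Z. Wahrsch. Verw. Gebiete*, vol. 30, 1974.

[13] J. Azéma and M. Yor, "Une solution simple au problème de Skorokhod," in *Séminaire de Probabilités XIII*. Springer, 1979.

[14] W. M. Koolen, M. F. Pérez-Ortiz, and T. Lardy, "A generalisation of Ville's inequality to monotonic lower bounds and thresholds," arXiv:2502.16019, 2025.

[15] E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed. Springer, 1981.
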